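# A universal rank law for convex quadratic SDP with Gaussian cost and evenly spread constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex quadratic semidefinite program $\min\{\frac12(X-I)\bullet\mathcal Q(X-I)-G\bullet X:\ \mathcal A(X)=\mathcal A(I),\ X\succeq0\}$ of order $n$, where $G$ is a GOE matrix and $\mathcal Q\succeq0$ and $\mathcal A$ are deterministic. We attach to $(\mathcal Q,\mathcal A)$ an effective number of constraints $d$. We assume that the constraints fix the trace, that $n^{1/3+a}\le d\le n^{2-a}$ for a fixed $a>0$, and that no direction in $\mathbb R^n$ carries more than $n^{o(1)}$ times its share of $d$. We prove that, with probability tending to one, every optimal solution has rank
$$(0.932\ldots+o(1))\,d^{3/5}n^{-1/5}.$$
The leading term of the solution in trace norm and the first correction to the optimal value also depend on $(\mathcal Q,\mathcal A)$ only through $d$. No randomness, sparsity or algebraic structure is required of the constraints.

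## 1 Introduction

This paper concerns the solution of
$$\min_X\ \tfrac12(X-I)\bullet\mathcal Q(X-I)-G\bullet X,\qquad \mathcal A(X)=\mathcal A(I),\quad X\succeq0. \tag{1}$$
Here $\mathcal Q$ is a positive semidefinite operator on the space $\mathcal S^n$ of symmetric matrices, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear and surjective. Both are deterministic. The cost is $G=(\Gamma+\Gamma^T)/\sqrt{2n}$, where $\Gamma$ has independent standard normal entries. Up to an additive constant, (1) is the QSDP of Toh [17] with linear term $-\mathcal Q(I)-G$.

We write $A\bullet B=\operatorname{tr}A^TB$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The positive part of a symmetric matrix $M$ is $M_+$. A *frame* is a matrix with orthonormal columns.

Since $I$ is strictly feasible, a feasible $X^*$ is optimal exactly when, for some $y^*$,
$$S^*=\mathcal Q(X^*-I)-G-\mathcal A^Ty^*\succeq0,\qquad X^*S^*=0. \tag{2}$$

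The rank of $X^*$ governs the analysis in [17]. It fixes the sizes of the three eigenvalue clusters of the scaling operator in the Newton equation. Moreover, dual nondegeneracy, the hypothesis of [17, Theorem 4.3(b)], can hold at rank $r$ only if $r(r+1)/2\le m$. Table 1 of [17] shows the rank falling from 20 to 5, and this hypothesis becoming true, as a Gaussian perturbation of the data grows. Our aim is to predict the rank from $\mathcal Q$ and $\mathcal A$.

For $\mathcal Q=0$, Barvinok [4] and Pataki [15] showed that some solution satisfies $r(r+1)/2\le m$. The question of the typical rank goes back to [1]; see also the experiments in [14]. When the constraints are themselves Gaussian, Amelunxen and Bürgisser [2] gave an integral formula for its distribution.

The best studied prescribed constraint is $\operatorname{diag}(X)=e$, the Max-Cut relaxation. For it, physicists predicted rank of order $n^{2/5}$ [8, 3], and Montanari and Sen [13] found the leading term of the optimal value. Its optimal rank under random costs is the subject of the recent preprints [5, 19]. We claim no novelty for that special case. To our knowledge, no rank law was known for general prescribed constraints or for a general quadratic term.

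To state ours, take an orthonormal basis $(A_j)$ of $\mathcal S^n$ whose first $m$ members span the range of $\mathcal A^T$. Choose the others to be eigenvectors, with eigenvalues $q_j$, of the compression of $\mathcal Q$ to the null space of $\mathcal A$. Put
$$p_j=1\ \ (j\le m),\qquad p_j=\frac{2q_j}{1+2q_j}\ \ (j>m),\qquad d=\sum_jp_j-1,\qquad \Sigma=\sum_jp_jA_j^2 .$$
Each eigendirection of the quadratic term thus counts as a fraction of a constraint. We consider a sequence of problems with $n\to\infty$.

**Assumption A1.** The range of $\mathcal A^T$ contains $I$, so that $\operatorname{tr}X=n$ on the feasible set.

**Assumption A2.** $n^{1/3+a}\le d\le n^{2-a}$ for a fixed $a>0$.

**Assumption A3.** $\|\Sigma\|\le n^{o(1)}d/n$.

Since $\operatorname{tr}\Sigma=d+1$, A3 says that no eigenvalue of $\Sigma$ is much larger than the average.

**Theorem 1.1.** *Suppose that A1–A3 hold. Let*
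$$c_*=\frac52\Big(\frac4{15\pi}\Big)^{2/5}=0.932\ldots,\qquad \delta_0=\Big(\frac{15\pi d}{4n^2}\Big)^{2/5}.$$
*There is $c=c(a)>0$ such that, with probability tending to one, every optimal pair $(X^*,S^*)$ of (1) has the following properties.*

*(a) Both $\operatorname{rank}X^*$ and $\dim\ker S^*$ equal $(1+O(n^{-c}))\,c_*\,d^{3/5}n^{-1/5}$.*

*(b) $\big\|X^*-\frac{n^2}{d}\,(G-(2-\delta_0)I)_+\big\|_*\le n^{1-c}$.*

*(c) The optimal value is $-2n+(\frac57+O(n^{-c}))\,n\delta_0$.*

**Example 1.** Let $\mathcal Q=0$, so that $d=m-1$. Assumptions A1 and A3 hold for each of the following constraints:

- equal-sized diagonal blocks fixed to the identity, as in orthogonal synchronization;
- a fixed partial trace;
- unit diagonal together with zeros on the edges of a graph of maximum degree at most $n^{o(1)}m/n$.

In the range A2, all have rank $\sim c_*m^{3/5}n^{-1/5}$. This is polynomially smaller than the Barvinok–Pataki bound.

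**Example 2.** Consider the correlation matrix nearest to $I+\sigma G$ in Frobenius norm, with zeros prescribed on a graph as in Example 1. Let $\sigma\ge n^a$ and $m\le n^{2-a}$. Then $\mathcal Q$ is $1/\sigma$ times the identity, and
$$\operatorname{rank}X^*\sim c_*\,(m+n^2/\sigma)^{3/5}n^{-1/5}.$$
Hence dual nondegeneracy fails with probability tending to one if $\sigma$ is at most a fixed fraction, less than one, of $(c_*^2n^2/2m)^{5/6}$. The test problems of [17] have smaller noise and unequal weights, and are not covered by this example.

**Remark 1.1.** A3 cannot be dropped. Take $\mathcal Q=0$ and fix the trace and one principal block of order $\lfloor\sqrt n\rfloor$. Then $d\sim n/2$, but every feasible matrix has rank at least $\lfloor\sqrt n\rfloor$.

The proof starts from a matrix supported on the top eigenvectors of $G$ and corrects it by a resolvent term. For the unit diagonal, constructions of this kind appear in [5, 19]. General constraints offer no rows to treat one at a time, so we work instead with covering numbers in the spectral norm. The truncation argument in Proposition 3.1 follows the idea of Kashin representations [11], and the final eigenvalue count is of Birman–Schwinger type.

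Section 2 rewrites the optimality conditions and lists the tools we use. Section 3 proves uniform estimates. Section 4 builds an approximate primal-dual pair, and Section 5 compares it with the optimal one. Section 6 bounds the null space of $S^*$.

## 2 Optimality conditions and scales

Let $\mathcal P(M)=\sum_jp_j(A_j\bullet M)A_j$, and let $\mathcal L$ be its range. For $H,H'\in\mathcal L$ define
$$\langle H,H'\rangle=H\bullet\mathcal P^\dagger(H'),\qquad [H,H']=\langle H,H'\rangle-H\bullet H'.$$
These give a norm $|H|\ge\|H\|_F$ and a seminorm $[H]\le|H|$. By A1, $\mathcal P(I)=I$ and $[I]=0$. The operator $\mathcal P_0(M)=\mathcal P(M)-\frac{\operatorname{tr}M}nI$ is positive semidefinite, has trace $d$, and takes traceless values.

**Lemma 2.1.** *Let $T=2I-G$ and $H^*=S^*-T$. Then $H^*\in\mathcal L$ and*
$$H\bullet(X^*-I)=2[H,H^*]\qquad\text{for all }H\in\mathcal L. \tag{3}$$
*Moreover $\operatorname{tr}S^*+2[H^*]^2\le2n\|G\|$.*

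**Proof.** Let $x_j$ and $h_j$ be the coordinates of $X^*-I$ and $H^*$. We have $x_j=0$ for $j\le m$. By (2) and A1, $h_j=q_jx_j$ for $j>m$. Thus $h_j=0$ if $p_j=0$, and $x_j=2(p_j^{-1}-1)h_j$ otherwise. This is (3). Finally, $S^*\bullet X^*=0$ gives $\operatorname{tr}S^*+2[H^*]^2=G\bullet(X^*-I)$. ∎

Write $T=\sum_jt_ju_ju_j^T$ with $t_1<\dots<t_n$. We may take $O=[u_1,\dots,u_n]$ uniform on $SO(n)$ and independent of the eigenvalues. By eigenvalue rigidity [7], with probability tending to one, $t_1\ge-n^{-2/3+o(1)}$, $t_n\le4+o(1)$, and
$$k(\eta):=\#\{j:t_j\le\eta\}$$
is uniformly within $n^{o(1)}$ of its semicircle value. For small $\eta>0$ that value is $\frac2{3\pi}n\eta^{3/2}(1+O(\eta))$. We condition on such eigenvalues from now on.

Put $\gamma=d/n^2$ and $D=d/n$. Define $\delta$ by $\sum_j(\delta-t_j)_+=n\gamma$, and let $r=k(\delta)$. Up to factors $1+O(n^{-c})$,
$$\delta=\delta_0,\qquad r=c_*d^{3/5}n^{-1/5},\qquad \gamma^{-1}\sum_j(\delta-t_j)_+^2=\tfrac47n\delta. \tag{4}$$
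By A2, both $\delta$ and $1/r$ are at most a fixed negative power of $n$. We constantly use
$$\gamma\asymp\delta^{5/2},\qquad r\asymp n\delta^{3/2},\qquad D\asymp r\delta .$$
For $\delta\le\eta\le1$, the matrix $R(\eta)=\sum_{t_j>\eta}t_j^{-1}u_ju_j^T$ satisfies
$$\tfrac1n\operatorname{tr}R(\eta)=1+O(\sqrt\eta),\qquad \tfrac1n\operatorname{tr}R(\eta)^p=O(\eta^{3/2-p})\quad(p=2,4). \tag{5}$$

We write $\xi\prec\zeta$ if $\mathbb P(|\xi|>n^{\epsilon'}\zeta)\to0$ for every $\epsilon'>0$. This symbol is used only for scalars. For an estimate over a family, it applies to the supremum of the ratio. A *Gaussian matrix* $B$ is an $n\times k$ matrix with independent $N(0,1/n)$ entries. Its polar decomposition $B=UJ$ has $U$ uniform, $J$ independent of $U$, and $\|J-I\|\prec\sqrt{k/n}$.

We use the following standard facts.

**(T1)** A function of $O$ that is $\Lambda$-Lipschitz for $\|\cdot\|_F$ differs from its mean by more than $\Lambda t/\sqrt n$ with probability at most $2e^{-ct^2}$ [12]. If $\operatorname{tr}A=0$ and $u,v$ are unit vectors, then $\mathbb E(u^TO^TAOv)^2\le C\|A\|_F^2/n^2$.

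**(T2)** Let $Q$ be a uniform $N\times l$ frame with $n/2\le N\le n$, and let $M\in\mathcal S^N$ be fixed. The Hanson–Wright inequality and a net give
$$\|Q^TMQ-\tfrac{\operatorname{tr}M}NI\|\prec(\sqrt l\,\|M\|_F+l\|M\|)/n,$$
with failure probability below any power of $n$. In particular $\|Q^TZ\|\prec\sqrt{l/n}\,\|Z\|$ for a fixed $Z$ with at most $l$ columns.

**(T3)** For independent standard Gaussian vectors $g,g'$, a vector-valued polynomial $f$, any seminorm and $q\ge1$, Pisier's inequality [16] states that
$$\mathbb E\|f(g)-\mathbb Ef\|^q\le(\pi/2)^q\,\mathbb E\|f'(g)g'\|^q.$$
Also, the moments of a seminorm of a centered Gaussian vector increase with its covariance.

**(T4)** The matrix Khintchine inequality [18] and A3 give $\mathbb E\|\sum_jg_j\sqrt{p_j}A_j\|\prec\sqrt D$. By the dual Sudakov inequality [10], the ball $\{H\in\mathcal L:|H|\le\rho\}$ is therefore covered by $\exp(n^{o(1)}D\rho^2/t^2)$ sets of spectral diameter $t$.

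**(T5)** Let a set $\mathcal M$ of matrices have Frobenius radius $\rho$, spectral radius $\beta$, and Dudley entropy integral $\mathcal I$ in the spectral norm. The theorem of Krahmer, Mendelson and Rauhut [9] gives
$$\mathbb E\sup_{M\in\mathcal M}\big|\|Mg\|^2-\|M\|_F^2\big|\le C(\mathcal I^2+\rho\mathcal I+\rho\beta).$$

## 3 Uniform estimates

The multiplier $H^*$ depends on $O$, so we need estimates that hold over whole families of matrices. Let $N(\mathcal T,t)$ be the least number of sets of spectral diameter at most $t$ that cover $\mathcal T$.

**Definition 3.1.** A *class of size $\rho$* is a deterministic set $\mathcal T\ni0$ of $n\times n$ matrices with $\sup_{A\in\mathcal T}\|A\|_F\prec\rho$ and $\sup_{t>0}t^2\log N(\mathcal T,t)\prec D\rho^2$.

Such a class has spectral diameter $\prec\rho\sqrt D$. Consequently a union of $O(\log n)$ classes of size $\rho$ is again one. Sizes add under sums. If two classes have sizes $\rho_1,\rho_2$ and spectral radii $\prec b_1,b_2$, their products form a class of size $\rho_1b_2+\rho_2b_1$.

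For $E\in\mathcal L$ with $E\succeq-5I$, define
$$\chi(E)=(E+9I)^{1/2}-3I,\qquad \mathfrak h(E)=\|\chi(E)\|_F^2+[E]^2 .$$
Then $E=\chi(E)^2+6\chi(E)$. The functional $\mathfrak h$ charges small eigenvalues quadratically and large ones linearly.

**Lemma 3.1.** *(a) $\{H\in\mathcal L:|H|\le\rho\}$ is a class of size $\rho$.*

*(b) $\{\chi(E):\mathfrak h(E)\le\nu\}$ is a class of size $\sqrt\nu$.*

**Proof.** Part (a) is (T4). For (b), let $\mathfrak h(E),\mathfrak h(E')\le\nu$ and let $\Delta=E-E'$ have $\|\Delta\|\le t$. Pairing $\Delta$ with the identity $E=\chi^2+6\chi$ gives
$$\|\Delta\|_F^2\le2t\nu+12\sqrt\nu\,\|\Delta\|_F.$$
Hence $|\Delta|^2\le C(1+t)\nu$. By (T4), a subset of $\{\mathfrak h\le\nu\}$ of diameter $t$ splits into $\exp(n^{o(1)}D\nu(1+t)/t^2)$ parts of diameter $t/2$. Summing over dyadic scales gives a bound of the same form for $N(\{\mathfrak h\le\nu\},t)$. Finally, $\|\chi(E)-\chi(E')\|\le\min(t,\sqrt t)$ by the usual square root inequalities [6, Chapter X]. To obtain diameter $u$ in the image, take $t=\max(u,u^2)$. ∎

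**Lemma 3.2.** *Let $L=OL_0O^T$ and $M=OM_0O^T$ with $L_0,M_0$ deterministic.*

*(a) Over a class of size $\rho$,*
$$\|L(A-\tfrac{\operatorname{tr}A}nI)M\|_F\prec\rho\,\|L\|_F\|M\|_F/n+\rho\sqrt\gamma\,\|L\|\|M\|.$$

*(b) Let $M$ be a function of $T$. Either let $P=I$ and $\omega=1$, or let $M$ be scalar on $\operatorname{span}(u_1,\dots,u_l)$, let $P$ project onto $\operatorname{span}(u_1,\dots,u_k)$ with $k\le l$, and let $\omega=\sqrt{k/l}$. Over two classes of sizes $\rho_1,\rho_2$ and spectral radii $\prec b_1,b_2$,*
$$\|AMA'P\|_F\prec\omega\rho_1\Big(\frac{\rho_2\|M\|}{\sqrt n}+\frac{b_2|\operatorname{tr}M|}n\Big)+\sqrt\gamma\,\|M\|(\rho_1b_2+\rho_2b_1).$$

*Both bounds also hold in $L^q$ for every fixed $q$.*

**Proof.** First fix the matrices $A,A'$, allowing each to be a member of its class or a difference of two members. In (a), singular value decompositions and (T1) bound the mean of the left side by the first term on the right. In (b), condition on $u_{l+1},\dots,u_n$. The first $k$ eigenvectors are then a uniform frame in an $l$-dimensional space, which gives the factor $\omega$. Splitting off the trace of $M$ and using (T1) gives the rest of the first term.

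For $0\le j\le C\log n$, take a net of each class with mesh $2^{-j}\rho_i\sqrt D$ and logarithmic cardinality $\prec4^j$. Starting from $0$, replace the matrices by their successive approximations and telescope. In an increment at level $j$, one factor has spectral norm $\prec2^{-j}\rho_i\sqrt D$. The Frobenius norm of the increment is therefore Lipschitz in $O$, with constant $\prec2^{-j}\sqrt n$ times the second term on the right.

By (T1) and a union bound, every increment exceeds its mean by $\prec$ that second term, with failure probability below any power of $n$. Summing the $O(\log n)$ levels proves the claims, since the last remainder is negligible. ∎

For the rest of this section let $D\le k\le\sqrt d$. If $B$ is an $n\times k$ Gaussian matrix or uniform frame and $Y$ is fixed, part (a) and the polar decomposition give, over a class of size $\rho$,
$$\|ABY\|_F\prec\rho\Big(\frac{\|Y\|_F}{\sqrt n}+\sqrt\gamma\|Y\|\Big),\qquad \|AB\|_F\prec\rho\sqrt{k/n},\qquad \|B^TAB-\tfrac{\operatorname{tr}A}nI\|_F\prec\rho\sqrt\gamma. \tag{6}$$
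Define the norm
$$\|Y\|_D=\max\{\|Y\|,\ \|Y\|_F/\sqrt D\},$$
and let $\|\cdot\|_D^*$ be its dual.

**Lemma 3.3.** *Let $B$ be Gaussian, let $Y\in\mathcal S^k$ be fixed, and put $H=\mathcal P_0(BYB^T)$. Then:*

*(a) $|H|\prec\sqrt\gamma\|Y\|_F$ and $\|H\|\prec\gamma\|Y\|_D$.*

*(b) $\|B^THB-2\gamma Y\|_F\prec\gamma\,(k/\sqrt d)\,\|Y\|_F$.*

*(c) Over a class of size $\rho$, $\ \|AHB\|_F\prec\gamma\|Y\|_D\,\rho\sqrt{k/n}$.*

**Proof.** For traceless symmetric $A$,
$$\mathbb E[(A\bullet BYB^T)\,B^TAB]=2n^{-2}\|A\|_F^2\,Y.$$
Hence $\mathbb EB^THB=2\gamma Y$ and $\mathbb E|H|^2=2\gamma\|Y\|_F^2$. Let $B_1,B_2$ be independent copies of $B$.

(a) Since $\mathbb EH=0$, by (T3) it suffices to bound $\mathcal P_0(B_1YB^T)$. Given $B$, this matrix is Gaussian with covariance at most $n^{-1}\sup_{|A|\le1}\|ABY\|_F^2\cdot\mathcal P$. By (6) and (T4), its norm is $\prec\gamma\|Y\|_D$. The bound holds in every $L^q$.

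(b) Splitting the spectrum into layers, any $Y\in\mathcal S^k$ can be written with orthogonal projectors $\Pi_j$ as
$$Y=\sum_jc_j\Pi_j,\qquad \sum_j|c_j|\le2\|Y\|,\qquad \sum_j|c_j|\,\|\Pi_j\|_F\le C\sqrt{\log n}\,\|Y\|_F. \tag{7}$$
So it suffices to prove the bound in $L^2$ for $Y=\operatorname{diag}(I_s,0)$. Let $b_i$ be the columns of $B$. If $i,j>s$, independence gives $\mathbb E(b_i^THb_j)^2\le4\gamma s/n^2$.

Each of the remaining entries, at most $2sk$ in number, has gradient of norm at most
$$\|H\|(\|b_i\|+\|b_j\|)+2\|\mathcal P_0(b_ib_j^T)BY\|_F .$$
Use (a) for the first term and for columns $i,j$ of the second, and independence for the other columns. The mean square of the gradient is then $\prec\gamma^2(1+s/D)$. The Gaussian Poincaré inequality bounds the variance of the entry by $\prec\gamma^2k/d$. The total variance is $\prec\gamma^2sk^2/d$.

(c) Apply (T3) to the odd function $HB$, with the seminorm $\sup_A\|A\,\cdot\,\|_F$. This produces $HB_1$ and $\mathcal P_0(B_1YB^T)B$. Apply (T3) again to the latter, as a function of $B$. This produces its mean $n^{-1}(\Sigma-I/n)B_1Y$, together with $\mathcal P_0(B_1YB_2^T)B$ and $\mathcal P_0(B_1YB^T)B_2$.

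Each of these four terms is a Gaussian matrix multiplied by factors independent of it. By (a) and A3, the product of the norms of those factors has mean $\prec\gamma\|Y\|_D$. Covariance comparison and (6) finish the proof. ∎

The next result lets us prescribe the compression of a multiplier to the top eigenspace, even after seeing that eigenspace.

**Proposition 3.1.** *Let $U$ be a uniform $n\times k$ frame, where $D\le k\le n^{-c}\sqrt d$ for a fixed $c>0$. With probability tending to one, every $\Delta\in\mathcal S^k$ equals $U^THU$ for a traceless $H\in\mathcal L$ satisfying, uniformly in $\Delta$,*
$$|H|\prec\|\Delta\|_F/\sqrt\gamma,\qquad \|H\|\prec\|\Delta\|_D.$$

**Proof.** We may replace $U$ by a Gaussian $B$. Let $\ell=n^{\epsilon'}$ with $\epsilon'$ arbitrarily small. Let $\mathcal G$ be the set of $B$ for which $\|B\|\le2$ and the last two bounds in (6) hold, with factor $\ell$, on $\{|A|\le1\}$. Then $\mathbb P(\mathcal G)\to1$.

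Fix a projector $\Pi$ of rank $s$. Let $H_\Pi(B)$ be the nearest point to $\mathcal P_0(B\Pi B^T)/2\gamma$, in the norm $|\cdot|$, in the convex set
$$\{H\in\mathcal L:\ \operatorname{tr}H=0,\ \ |H|\le\ell\sqrt{s/\gamma},\ \ \|H\|\le\ell(1+\sqrt{s/D})\}.$$
For $B,\tilde B\in\mathcal G$,
$$|\mathcal P_0(B\Pi B^T-\tilde B\Pi\tilde B^T)|\le\sup_{|A|\le1}A\bullet(B\Pi B^T-\tilde B\Pi\tilde B^T)\le2\ell\sqrt{k/n}\,\|B-\tilde B\|_F .$$
Projection is nonexpansive, so $f(B)=\|B^TH_\Pi(B)B-\Pi\|_F$ is $C\ell^2\sqrt{k/D}$-Lipschitz on $\mathcal G$.

By Lemma 3.3, $f\le\ell k\sqrt{s/d}$ on a subset of $\mathcal G$ of probability at least $1/2$. By Gaussian concentration, $B$ lies within $C\sqrt{sk\log n/n}$ of that subset, except with probability $n^{-10sk}$. The projectors of rank $s$ have a $1/n$-net of size at most $n^{4sk}$. A union bound shows that, for all projectors at once, the convex set contains an $H$ with $\|B^THB-\Pi\|_F\prec k\sqrt{s/d}$.

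By (7), every $\Delta$ now has an $H$ with the required two bounds and
$$\|B^THB-\Delta\|_F\prec n^{-c}\|\Delta\|_F.$$
The residual also has $\|\cdot\|_D$-norm $\prec\|\Delta\|_D$. Repeat the construction on the residual. After a bounded number of steps, its Frobenius norm is below $n^{-2}\|\Delta\|_F$. The remaining corrections decrease geometrically, and $\|H\|\le|H|$ suffices to bound them. ∎

## 4 An approximate primal-dual pair

Let $\theta=n^{-b}$ and $0<\epsilon\ll b$. We choose $b=b(a)$ so small that the finitely many powers $\theta^{-C}$ below are much smaller than $\delta^{-1/100}$ and $r$. We write $\xi\lesssim\zeta$, or $\xi=\tilde O(\zeta)$, if $\xi\prec n^{C\epsilon}\zeta$ with $C$ absolute. We choose $\epsilon$ last, so that all these factors are below $\theta^{-1/10}$.

We use two spectral cutoffs, $K_1=n^\epsilon$ and $K_2=\theta^{-4}$. For $i=1,2$ set
$$k_i=k(K_i\delta)\asymp K_i^{3/2}r,\quad U_i=[u_1,\dots,u_{k_i}],\quad T_i=\operatorname{diag}(t_1,\dots,t_{k_i}),\quad R_i=R(K_i\delta).$$
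Since $k_i/\sqrt d\asymp K_i^{3/2}\delta^{1/4}$, Section 3 applies to both.

### 4.1 Part I: the dual matrix

Write $U_1$ as the polar factor of a Gaussian matrix $B=U_1J$, with $J$ independent of $O$. Put
$$Y_0=\gamma^{-1}(\delta I-T_1)_+,\qquad H_0=\tfrac12\mathcal P_0(BY_0B^T).$$
Then $\operatorname{tr}Y_0=n$, $\|Y_0\|\asymp n/r$ and $\|Y_0\|_F\asymp n/\sqrt r$. Lemma 3.3 gives
$$\|H_0\|\prec\sqrt\delta,\qquad |H_0|\prec\sqrt{n\delta},\qquad \|U_1^TH_0U_1-\gamma Y_0\|_F\lesssim\delta^{5/4}\sqrt r.$$
Proposition 3.1 supplies a traceless $H_1\in\mathcal L$, depending only on $B$, such that $\bar H=H_0+H_1$ satisfies
$$U_1^T\bar HU_1=\gamma Y_0,\qquad |H_1|\lesssim\sqrt r,\qquad \|H_1\|\prec\sqrt\delta. \tag{8}$$
Define
$$\zeta=\|\bar H\|_F^2/n,\qquad \hat H=\bar H+(\zeta-\delta)I,\qquad \hat S=T+\hat H.$$
We have $\zeta\prec\delta$. With probability tending to one, $H_0,H_1,\bar H,\hat H$ all lie in a class of size $\sqrt{n\delta}$ and spectral radius $\prec\sqrt\delta$.

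**Lemma 4.1.** *Let $i\in\{1,2\}$ and $W_i=R_i\hat HU_i$. Drop the index from $K,k,U,R,W$.*

*(a) There is a Gaussian matrix $B'$, independent of $B$, such that $W=\bar HU+B'\Xi+W'$, where*
$$\|W\|+\|\Xi\|\prec(\delta/K)^{1/4},\qquad \|W'\|\prec\sqrt K\delta .$$
*Also $\|R^{1/2}\hat HU\|\prec\sqrt\delta$.*

*(b) There is $F_i\in\mathcal S^k$ such that, for all $v=(U-W)x+w$ with $U^Tw=0$,*
$$v^T\hat Sv-x^T\big((T_i-\delta I)_++F_i\big)x-w^TTw\ \prec\ \sqrt K\delta^{3/2}\|x\|^2+K^{-1/2}w^TTw .$$
*Moreover $\|F_1\|_D\prec\delta$ and $\|F_2\|_F\prec K_2^{3/2}\delta^{5/4}\sqrt r$.*

**Proof.** Given $B$, the additional columns of $U_2$ form a uniform frame in $U_1^\perp$, on which $\bar H$ has trace $-n\gamma$. By (T2) and (8),
$$\|U_2^T\bar HU_2-\gamma Y_0\oplus0\|\prec K_2^{3/4}\delta^{5/4}. \tag{9}$$
So for either cutoff $\|U^T\bar HU\|\prec\delta$. Let $Z=(I-UU^T)\bar HU$ and $\eta=K\delta$. Then $W=RZ$. Condition on $B$ and $U$, so that $R$ is orthogonally invariant on $U^\perp$.

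(a) Write $Z=Qz$, where $Q$ is an $n\times k$ frame in $U^\perp$ and $\|z\|\prec\sqrt\delta$. By (T2) and (5),
$$\|Q^TRQ-I\|\prec\sqrt\eta,\qquad \|RQ\|\prec\eta^{-1/4}. \tag{10}$$
Take the polar decomposition $(I-QQ^T)RQ=Q'\beta$, which has rank $k$ almost surely. By invariance, $Q'$ is a uniform frame in $[U,Q]^\perp$. We may therefore couple it with a Gaussian $B'$, independent of $(B,U)$, so that $\|Q'-B'\|\prec\sqrt{k/n}$. Now
$$W=Q(Q^TRQ)z+Q'\beta z, \tag{11}$$
and (a) follows with $\Xi=\beta z$.

(b) We first prove
$$\|R^{1/2}\hat HR^{1/2}\|\prec K^{-1/2},\qquad \|W^T\hat HW\|\prec\delta^{3/2},\qquad \|R^{1/2}\hat HW\|\prec\delta^{3/4}. \tag{12}$$
By (T2), the compression of $\hat H$ to the eigenvectors with $\eta<t_j\le\tau$ has norm $\prec\delta+\sqrt\delta\,\tau^{3/4}$. Divide by $\sqrt{\eta\tau}$ and sum over pairs of dyadic spectral intervals. This gives the first bound.

Next, (T2) gives $\|Q'^T\hat H[Q,Q']\|\prec\delta$. With (11), this gives the second bound and $\|Q'^T\hat HW\|\prec\delta^{5/4}$.

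For the third bound, split $\hat HW$, whose norm is $\prec\delta^{3/4}$, into three components. Along $Q$, use $\|R^{1/2}Q\|\prec1$. Along $Q'$, use $\|R^{1/2}\|\le\eta^{-1/2}$. The remaining component lies in the span of the projection of $\hat H[Q,Q']$ onto $[U,Q,Q']^\perp$. Given $Q'$, this span is fixed and has dimension at most $2k$, while the compression of $R$ to $[U,Q,Q']^\perp$ is orthogonally invariant. So (T2) bounds $R^{1/2}$ on this span by $\prec1$. This proves (12).

Since $TW=Z$,
$$\hat S(U-W)=U(T_i+U^T\hat HU)-\hat HW. \tag{13}$$
Consequently
$$v^T\hat Sv=x^T(T_i+U^T\hat HU-Z^TRZ+W^T\hat HW)x-2w^T\hat HWx+w^T(T+\hat H)w.$$
By (10), $\|Z^TRZ-U^T\bar H^2U\|\prec\sqrt K\delta^{3/2}$. Together with (12), this proves the estimate with
$$F_i=(U^T\bar HU-\gamma Y_0\oplus0)+(\zeta I-U^T\bar H^2U).$$
The matrix $\bar H^2$ lies in a class of size $\delta\sqrt n$, so by (6) the second bracket has $\|\cdot\|_D$-norm $\prec\delta$. The first bracket is controlled by (8) or (9). ∎

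### 4.2 Part II: the primal matrix

Take $B'$ and $\Xi$ from Lemma 4.1 with $i=1$, and put
$$V=BY_0^{1/2},\qquad V'=B'\Xi Y_0^{1/2},\qquad \hat V=V-H_0V-V',$$
$$\alpha=1+\operatorname{tr}(\Xi Y_0\Xi^T)/n,\qquad \hat X=\hat V\hat V^T/\alpha .$$
Note that $0\le\alpha-1\prec\sqrt\delta$.

We compare $\hat V$ with $\tilde V=(U_1-W_1)Y_0^{1/2}$. By (13) and Lemma 4.1(a),
$$\hat S\tilde V=(\zeta U_1-\hat HW_1)Y_0^{1/2},\qquad \|\hat V-\tilde V-(B-U_1+H_1U_1)Y_0^{1/2}\|_F\lesssim\delta^{1/4}\sqrt r. \tag{14}$$
Using (6) and (8), both $\hat S\tilde V$ and $\hat V-\tilde V$ have Frobenius norm $\lesssim\sqrt r$. Lemma 4.1(b) gives $|\tilde V\bullet\hat S\tilde V|\lesssim\delta\sqrt D\|Y_0\|_F+n\delta^{3/2}\lesssim r$. Hence
$$\|\hat S\hat V\|_F^2+|\hat S\bullet\hat X|\lesssim r. \tag{15}$$

**Lemma 4.2.** *(a) Over classes of sizes $\rho$ and $\rho'$,*
$$AV\bullet A'V-A\bullet A'\prec\sqrt\delta\rho\rho',\qquad \|AH_0V\|_F\lesssim\sqrt\delta\rho,\qquad \|AV'\|_F\lesssim\delta^{1/4}\rho .$$

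*(b) Uniformly over $r\le\nu\le n^2$ and $\mathfrak h(E)\le\nu$,*
$$E\bullet(\hat X-I)=2[E,\hat H]+\tilde O(\sqrt{\nu r}+\delta^{1/4}\nu).$$

**Proof.** (a) As a linear map of $\sqrt nB$, the matrix $AV$ has Hilbert–Schmidt norm $\|A\|_F$ and operator norm $\asymp\|A\|/\sqrt r$. For a class of size one, the spectral radius and the entropy integral of these maps are $\prec\sqrt{D/r}\asymp\sqrt\delta$. (At very small scales use the volume bound.) The first estimate follows from (T5) and polarization. The other two follow from Lemma 3.3(c) and (6).

(b) Round $\nu$ up to a power of two and let $A=\chi(E)$. By Lemma 3.1, all the matrices $A/\sqrt\nu$ lie in a single class of size one. Expanding $\hat V$ gives
$$\alpha\,E\bullet(\hat X-I)=2[E,H_0]+(\|V\|_F^2/n-1)\operatorname{tr}E+\Lambda(E),$$
where $\Lambda$ is the linear functional
$$\Lambda(E)=2(E\bullet H_0-EV\bullet H_0V)+EH_0V\bullet(H_0V+2V')-2EV\bullet V'+E\bullet(V'V'^T-(\alpha-1)I).$$
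The trace term is within the stated error because $\|V\|_F^2/n-1\prec(nr)^{-1/2}$.

Now $\Lambda(E)=\Lambda(A^2)+6\Lambda(A)$. By (a), $|\Lambda(A^2)|\lesssim\delta^{1/4}\nu$. By (a) again, the first two terms of $\Lambda(A)$ are $\lesssim\sqrt{\delta\nu}\,\delta^{1/4}\sqrt n$. By (6) applied to $[B,B']$, the last two are $\prec\sqrt{\gamma\nu}\,\delta^{1/4}\|Y_0\|_F$. Both bounds are of order $\sqrt{\nu r}$.

Finally, $[\hat H-H_0/\alpha]\lesssim\sqrt r$ by (8). ∎

## 5 Distance to the optimal solution

Let $(X^*,S^*)$ be any optimal pair, and put
$$E=S^*-\hat S=H^*-\hat H,\qquad \nu=r+\mathfrak h(E).$$
Then $E\in\mathcal L$ and $E\succeq-\hat S\succeq-5I$. Since $\|\chi(E)\|_F^2\le\|E\|_*$, Lemma 2.1 gives $\nu=O(n)$.

Factor $X^*=V^*V^{*T}$ and write $V^*=(U_1-W_1)x+w$ with $U_1^Tw=0$. Set
$$Y=xx^T=U_1^TX^*U_1,\qquad g=w\bullet Tw .$$

**Proposition 5.1.** *Uniformly over optimal pairs,*
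$$\nu+g+S^*\bullet\hat X\lesssim r,\qquad |\operatorname{tr}E|\lesssim n\delta^{5/4},\qquad \|X^*-U_1Y_0U_1^T\|_*\lesssim\theta n .$$

**Proof.** Let $\kappa=n\sqrt\delta+\|Y-Y_0\|_D^*$. Then $\|Y\|_D^*=O(\kappa)$ and $r=O(\delta\kappa)$.

*Step 1: the dual error.* Subtracting (3) from Lemma 4.2(b) and using (15) gives
$$S^*\bullet\hat X+\hat S\bullet X^*+2[E]^2=\tilde O(\sqrt{\nu r}+\delta^{1/4}\nu). \tag{16}$$
Let $L=((E+9I)^{1/2}+3I)^{-1}$, so that $\chi(E)=LE$. Since $S^*\preceq E+5I$, we have $LS^*L\preceq I$. Thus
$$\|\chi(E)\hat V\|_F\le(\alpha S^*\bullet\hat X)^{1/2}+\|\hat S\hat V\|_F.$$
By Lemma 4.2(a),
$$\|\chi(E)\|_F^2\le C\,S^*\bullet\hat X+\tilde O(r+\sqrt\delta\,\nu).$$
Lemma 4.1(b), applied to each column of $V^*$, gives $\hat S\bullet X^*\ge g/2-\tilde O(\delta\kappa)$. Inserting both bounds in (16) yields
$$\nu+g+S^*\bullet\hat X\lesssim\delta\kappa. \tag{17}$$

*Step 2: the primal error.* Choose $\Delta$ with $\|\Delta\|_D\le1$ and $\Delta\bullet(Y-Y_0)=\|Y-Y_0\|_D^*$. Apply Proposition 3.1 at the larger cutoff. It gives a traceless $H\in\mathcal L$ with
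$$U_2^THU_2=\Delta\oplus0,\qquad \|H\|\prec1,\qquad |H|\prec\sqrt n .$$
With $v=w-W_1x$,
$$H\bullet X^*=\Delta\bullet Y+v\bullet Hv+2HU_1x\bullet w-2(U_1^THW_1)\bullet Y. \tag{18}$$
We estimate the last three terms.

First, (17) and Lemma 4.1(a) give $\|v\|_F^2\lesssim\kappa$. The matrix $(I-U_2U_2^T)W_1$ consists of columns of $W_2$, so likewise $\|(I-U_2U_2^T)v\|_F^2\lesssim K_2^{-1/2}\kappa$. Because $U_1^Tv=0$ and $U_2^THU_2=\Delta\oplus0$, we obtain $|v\bullet Hv|\lesssim\theta\kappa$.

Second, the same block form gives $|HU_1x\bullet w|^2\le g\,(M\bullet Y)$, where $M=U_1^THR_2HU_1$. We have $\|M\|\prec1/(K_2\delta)$, and Lemma 3.2(a) gives $\operatorname{tr}M\lesssim r$. Hence $\|M\|_D\lesssim1/(\delta\sqrt{K_2})$, and this term is also $\lesssim\theta\kappa$.

Third, insert $W_1=\bar HU_1+B'\Xi+W'$. Apply (6) to the product $H\bar H$, and to $H$ with the matrix $[B,B']$. This gives
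$$\|U_1^THW_1-\tfrac1n(H\bullet\bar H)I\|_D\lesssim\delta^{1/4}.$$
Also $\operatorname{tr}Y=n-\|v\|_F^2$ and $H\bullet\bar H\prec n\sqrt\delta$. So (18) becomes
$$H\bullet X^*=\Delta\bullet Y-2H\bullet\bar H+\tilde O(\theta\kappa).$$

On the other hand, (3) gives $H\bullet X^*=2[H,\bar H]+2[H,E]$, and $|[H,E]|\prec\sqrt{n\nu}\lesssim\delta^{1/4}\kappa$. Therefore
$$\Delta\bullet Y=2\langle H,\bar H\rangle+\tilde O(\theta\kappa).$$
By (8) and the definition of $H_0$,
$$2\langle H,\bar H\rangle=H\bullet BY_0B^T+\tilde O(\sqrt{nr})=\Delta\bullet Y_0+\tilde O(n\delta^{3/4}).$$
We conclude that $\|Y-Y_0\|_D^*\lesssim\theta\kappa$. It follows that $\kappa\le2n\sqrt\delta$, and (17) gives the first claim.

*Step 3.* Lemma 4.2(b) and (15) now give $\operatorname{tr}E=-2[E,\hat H]+\tilde O(r)$, which is $\tilde O(n\delta^{5/4})$. Finally,
$$\|Y-Y_0\|_*\le\sqrt{k_1/D}\,\|Y-Y_0\|_D^*\lesssim\theta n,\qquad \|X^*-U_1YU_1^T\|_*\le3\sqrt n\|v\|_F\lesssim n\delta^{1/4}. \qquad∎$$

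**Proof of Theorem 1.1(b), (c), and the lower bound in (a).** Since $U_1Y_0U_1^T=\gamma^{-1}(G-(2-\delta)I)_+$, part (b) follows from Proposition 5.1 and (4).

The matrix $Y_0$ has $(1-O(\sqrt\theta))r$ eigenvalues exceeding $\sqrt\theta\,\delta/\gamma\asymp\sqrt\theta\,n/r$. Each unit by which $\operatorname{rank}X^*$ falls short of this number costs at least that much in trace norm. Hence
$$\operatorname{rank}X^*\ge r-\tilde O(\sqrt\theta\,r). \tag{19}$$

By (2) and (3), the optimal value is $-2n-\operatorname{tr}H^*-[H^*]^2$. By Proposition 5.1 this equals $-2n+n\delta-|\bar H|^2+\tilde O(n\delta^{5/4})$. Up to the same error,
$$|\bar H|^2=\langle\bar H,H_0\rangle=\tfrac12\bar H\bullet BY_0B^T=\tfrac\gamma2\|Y_0\|_F^2 .$$
Now (4) gives (c). ∎

## 6 The null space of $S^*$

The bound $\mathfrak h(E)\lesssim r$ still allows $E$ to have about $r$ eigenvalues of order one. Those near $-1$ could create extra null vectors of $\hat S+E$, because the average of the resolvent in (5) is $1$. We show that there are few such eigenvalues, and then that the others do no harm.

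Call a smooth function $f$ on $[-5,\infty)$ *tame* if $f(0)=0$, $f$ is constant on $[3,\infty)$, and $f^{(j)}=O(\theta^{-j})$ for $j=0,1,2$. Write $f(E)=h(\chi(E))$ with $h'$ compactly supported. Duhamel's formula bounds the operator Lipschitz constant of $h$ by
$$C\|\widehat{h'}\|_1\le C(\|h'\|_2+\|h''\|_2)=O(\theta^{-2}).$$
So $f(E)$ lies in a class of size $\tilde O(\theta^{-2}\sqrt r)$ and bounded spectral radius.

Put $R_3=R(\theta^{14})$ and $\mu=\operatorname{tr}R_3/n=1+O(\theta^7)$. We write $\approx$ when two matrices differ by $\tilde O(\theta^{-C}\delta^{1/10}\sqrt r)$ in Frobenius norm, or when two numbers differ by $\tilde O(\theta^{-C}\delta^{1/10}r)$.

For tame $f,f_1$, Lemma 3.2(b) with $M=R_3-\mu I$ and $P=U_1U_1^T$, together with Lemma 4.2(a), gives
$$f_1(E)R_3f(E)V\approx\mu f_1(E)f(E)V,\qquad f(E)\hat V\approx f(E)V,\qquad \|f(E)V\|_F^2\approx\|f(E)\|_F^2. \tag{20}$$
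Let $H\in\{H_1,\bar H,\hat H\}$ and $M\in\{I,R_3,R_3T\}$, and let $P$ project onto the first $k\le k(\theta^{14})$ eigenvectors. Lemma 3.2(b) also gives
$$\|f(E)MHP\|_F\lesssim\theta^{-C}\sqrt{r\delta}\,\big(\sqrt{k/n}+\sqrt\delta\big). \tag{21}$$

**Lemma 6.1.** *$E$ has $\tilde O(\theta r)$ eigenvalues below $-1+\theta$.*

**Proof.** We first show that for tame $f$,
$$f(E)R_3\hat S\hat V\approx0. \tag{22}$$
Since $R_3U_1=0$, (14) gives
$$R_3\hat S\hat V\approx(R_3TH_1U_1-R_3\hat HW_1)Y_0^{1/2}.$$
The first term is handled by (21), since $\|Y_0\|^{1/2}\asymp\delta^{-3/4}$. For the second, let $P$ project onto the eigenvectors with $t_j\le\delta^{1/5}$. Lemma 4.1(a) gives $\|PW_1\|\prec\delta^{1/4}$ and $\|(I-P)W_1\|\prec\delta^{2/5}$. Using (21) on the first part,
$$\|f(E)R_3\hat HW_1\|_F\lesssim\theta^{-C}\delta^{9/10}\sqrt r.$$
This proves (22).

Choose a tame $\varphi$ with values in $[0,1]$, equal to $1$ below $-1+\theta$ and to $0$ above $-1+2\theta$. Choose a smooth cutoff $\pi_0$ equal to $1$ below $1$ and to $0$ above $2$. Put
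$$\Phi=\varphi(E),\qquad s=\|\Phi V\|_F^2,\qquad \Psi=\pi_0(E)R_3\Phi V .$$
We may write $\Phi=\Phi f_1(E)$ with $f_1$ tame. So (20) and (22) give, for every tame $f$,
$$\Phi V\bullet R_3f(E)V\approx\mu\,\Phi V\bullet f(E)V,\qquad \Phi V\bullet R_3\hat S\hat V\approx0 .$$
Also $\Psi\approx R_3\Phi V$, by (20) with the tame function $1-\pi_0$.

The functions $t\pi_0(t)$ and $t\pi_0(t)^2$ are tame, and $R_3TR_3=R_3$. Therefore
$$\Psi\bullet S^*\Psi\approx\mu s+\mu^2\,\Phi V\bullet E\Phi V\le C\theta s,\qquad \Psi\bullet S^*\hat V\approx\mu\,V\bullet E\Phi V\le-s/2 .$$
The errors in these two relations are at most $\theta^2r$. Since $S^*\succeq0$ and $\hat V\bullet S^*\hat V\lesssim r$, the Cauchy–Schwarz inequality gives
$$(s/2-\theta^2r)_+^2\lesssim r(\theta s+\theta^2r).$$
Thus $s\lesssim\theta r$. By (20), $\|\Phi\|_F^2\lesssim\theta r$. ∎

**Proposition 6.1.** *$\dim\ker S^*\le r+\tilde O(\theta r)$.*

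**Proof.** Choose a tame $\psi\ge-1+\theta/2$ with $\psi(t)=t$ on $[-1+\theta,1]$ and $\psi(t)\le t$ for $t\ge1$. Put $E'=\psi(E)$. Since $|\operatorname{tr}(E-E')|\le C\nu$, we have $|\operatorname{tr}E'|\lesssim n\delta^{5/4}$.

Let $\tilde U=U_2-W_2$, and write a vector as $v=\tilde Ux+w$ with $U_2^Tw=0$. We impose linear conditions on $v$ that force $v^TS^*v>0$ for $v\ne0$. By Lemma 6.1, $\tilde O(\theta r)$ conditions ensure $v^TEv\ge v^TE'v$.

*The $w$ block.* Let $R_{\rm lo}=R_2-R_3$, whose trace is $O(n\theta^7)$. Lemma 3.2(a) and the trace bound give
$$\|R_{\rm lo}^{1/2}E'R_2^{1/2}\|_F\lesssim\theta^{3/2}\sqrt r. \tag{23}$$
Lemma 3.2(b) shows that $\mathcal E=E'(R_3-\mu I)E'$ satisfies $\|\mathcal E\|_F\lesssim\theta^{-C}\delta^{3/4}\sqrt r$.

Let $z$ be a unit eigenvector of $R_3^{1/2}E'R_3^{1/2}$ with eigenvalue $-\lambda\le-1+\theta/4$, and let $y=R_3^{1/2}z$. Then
$$\mathcal Ey=-(\lambda I+\mu E')E'y,\qquad \lambda I+\mu E'\succeq\tfrac\theta5I,\qquad \|E'y\|\ge\theta^7/2.$$
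So $\|\mathcal ER_3^{1/2}z\|\ge\theta^8/10$. Summing squares over orthonormal eigenvectors shows that there are at most $\theta r$ such eigenvalues. With (23), it follows that $\tilde O(\theta r)$ conditions ensure
$$w^TE'w\ge-(1-\theta/8)\,w^TTw. \tag{24}$$

*The other blocks.* Lemma 4.1(a), (21) and (6) give $\|E'W_2\|_F\lesssim\theta^{-C}\delta\sqrt r$. Together with (23) and $\|R_2^{1/2}\hat HU_2\|\prec\sqrt\delta$, this yields
$$\|R_2^{1/2}E'W_2\|_F\lesssim\theta^{3/2}\sqrt{\delta r}.$$
By Lemma 3.2(a),
$$\|R_2^{1/2}E'U_2\|_F\lesssim\theta^{-C}\delta^{3/4}\sqrt r,\qquad \|U_2^TE'U_2\|_F\lesssim\theta^{-C}\delta^{5/4}\sqrt r .$$
Since $W_2=R_2^{1/2}(R_2^{1/2}\hat HU_2)$, we obtain
$$\|R_2^{1/2}E'\tilde U\|_F\lesssim\theta^{3/2}\sqrt{\delta r},\qquad \|F_2+\tilde U^TE'\tilde U\|_F\lesssim\theta^{3/2}\delta\sqrt r .$$
Removing the large singular values of these two matrices takes $\tilde O(\theta r)$ conditions and leaves
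$$\|R_2^{1/2}E'\tilde Ux\|\le\tfrac\theta{10}\sqrt\delta\,\|x\|,\qquad \|(F_2+\tilde U^TE'\tilde U)x\|\le\theta\delta\|x\|. \tag{25}$$

Finally, require $x_j=0$ whenever $t_j\le(1+3\theta)\delta$. These are $r+O(\theta r)$ conditions. Lemma 4.1(b) with $K_2^{-1/2}=\theta^2$, together with (24) and (25), gives
$$v^TS^*v\ \ge\ \theta\delta\|x\|^2-\tfrac\theta5\sqrt\delta\,\|x\|\,(w^TTw)^{1/2}+\tfrac\theta{10}\,w^TTw .$$
The right side is positive for $v\ne0$. So $S^*$ is positive definite on a subspace of codimension at most $r+\tilde O(\theta r)$. ∎

**Proof of Theorem 1.1(a).** Since $\operatorname{rank}X^*\le\dim\ker S^*$, combine (19), Proposition 6.1 and (4). ∎

## 7 Conclusion

For a GOE cost and under A1–A3, the constraints and the quadratic term together act, to leading order, like the trace constraint and the single term $\frac{d}{2n^2}\|X\|_F^2$. The resulting formula gives the asymptotics of the rank itself, with no threshold on small eigenvalues.

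The proof uses the orthogonal invariance of $G$ throughout and does not cover general Wigner costs. It also leaves open the range in which $d$ is proportional to $n^2$, and the form of the law when A3 fails.
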